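# On the realization of the tightest interval estimator by linear time-invariant delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stable continuous-time linear system, the tightest open-loop interval estimator convolves the disturbance radius with the entrywise absolute value of the impulse response. This paper determines when that convolution can be performed exactly by a linear time-invariant system with finitely many integrators and delays. This is possible if and only if the sign of each nonzero entry of the impulse response is eventually periodic, or eventually equals the sign of $\sin\theta_1\sin\theta_2\sin(\theta_1+\theta_2)$ for two affine functions of time with rationally independent slopes. The second case first occurs with six states. When the criterion fails, some entry of the transfer matrix is not even a quotient of entire functions of exponential type, so distributed delays of bounded length do not help. For observable systems, we also give an observer gain for which a sliding-window recursion reproduces the tightest estimator associated with that gain.

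## I. INTRODUCTION

Monitoring and controlling an uncertain process often requires guaranteed bounds on its state. Interval estimators compute such bounds from bounds on the initial state and on the disturbances [3]. Designs are available for linear time-invariant (LTI) systems [4] and for classes of nonlinear systems [5]; see [6] for a survey.

Bako and Andrieu [1] identified the tightest open-loop interval estimator of a stable LTI system. Its radius is a convolution with the kernel $|e^{At}B|$, which in general has no finite-dimensional realization. They gave exact realizations for Metzler $A$ with $B$ of one sign, and for a constant disturbance radius. For other systems they proposed over-approximations, among them a recursion over a sliding window. In discrete time, they later gave a Hankel rank test for finite-dimensional realizability [2].

The sliding-window estimator is itself infinite-dimensional, yet it is usable because it stores only a bounded portion of the past. Infinite dimension is therefore not the real obstacle, and we ask: *when is the tightest estimator itself a time-delay system?* To our knowledge, this question has not been considered.

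We answer it for LTI realizations, with no assumption on the plant other than stability (Theorem 1). One might expect the condition to be eventual periodicity of the signs in $e^{At}B$. That condition is sufficient, but there is exactly one further family of sign patterns. These are aperiodic and are realized with three incommensurable loop delays. It follows that a delay realization always exists for plants with at most two states. For almost every stable plant with three or more states, it exists only when the rightmost eigenvalue is real.

The closest mathematical results concern measures with discrete spectrum. Sparsity of the spectrum forces arithmetic progressions in tilings of the line [7], in uniformly discrete quasicrystals [8], and in zero sets of real-rooted exponential sums [9]. Those results use integer masses or separated points on the whole line. Here the data live on a half-line, the masses decay, and zeros may be multiple or arbitrarily close. We use instead a lemma on sparse solutions of difference equations. Herva and Kari [10] proved a related decomposition for finite-valued, uniformly sparse arrays. Our arrays have unrestricted complex values, and we treat them by the polynomial method [11].

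The last step of the proof concerns two-valued sums of floor functions. The exceptional pattern has as its periodic counterpart the binomial family in the classification of Vasyunin and Bober [12]. The local obstruction in that step, and a classification of planar line arrangements without double points, appear in recent work of Abakumov, Domelevo, Petermichl and Poltoratski [13, Sec. 6]. We prove the periodic case that we need and claim no novelty for its planar part.

**Outline.** Section II states the problem and proves the auxiliary lemmas. Section III contains the criterion and its consequences. Section IV treats output injection, Section V gives examples, and Section VI concludes.

**Notations.** Absolute values and inequalities of matrices are entrywise, and $\mathbb N=\{0,1,\dots\}$. An *exponential polynomial* is a finite sum $\sum c_{m,\lambda}t^me^{\lambda t}$ with $m\in\mathbb N$ and $c_{m,\lambda},\lambda\in\mathbb C$. The $\lambda$ that occur are its *exponents*. A *progression* is a set $t_0+\tau\mathbb Z$ with step $\tau>0$, and a *half progression* is a set $t_0+\tau\mathbb N$. We write $D=d/dt$, $\delta_z$ for the Dirac mass at $z$, and $\hat\nu$ for the Laplace transform of $\nu$. An entire function has *exponential type* if its modulus is at most $\kappa e^{\kappa|s|}$ for some $\kappa$. The field of quotients of such functions is denoted by $\mathcal Q$.

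## II. PRELIMINARIES

### A. Realization problem settings

Consider the system
$$\dot x=Ax+Bw,\qquad y=Cx+v,\qquad x(t)\in\mathbb R^n, \tag{1}$$
where $|x(0)-c_x(0)|\le p_x(0)$, $|w-c_w|\le p_w$ and $|v-c_v|\le p_v$. The centers and radii are known, bounded and measurable. For Hurwitz $A$, the tightest open-loop interval estimator is $[c_x-p_x,\,c_x+p_x]$, where $\dot c_x=Ac_x+Bc_w$ and
$$p_x(t)=|e^{At}|p_x(0)+(\mathcal Tp_w)(t),\qquad (\mathcal Tu)(t)=\int_0^t|e^{A(t-\tau)}B|\,u(\tau)\,d\tau \tag{2}$$
[1, Thm. 1]. The center and the matrix $e^{At}$ solve ordinary differential equations, so the difficulty lies in the operator $\mathcal T$. Let $W(s)$ be its transfer matrix.

**Definition 1.** A *delay realization* of $\mathcal T$ is a system
$$\begin{bmatrix}\dot\xi(t)\\ \eta(t)\\ p(t)\end{bmatrix}=M_0\begin{bmatrix}\xi(t)\\ u(t)\end{bmatrix}+\sum_{j=1}^{N}M_j\begin{bmatrix}\xi(t-d_j)\\ \eta(t-d_j)\\ u(t-d_j)\end{bmatrix} \tag{3}$$
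which, started at rest, gives $p=\mathcal Tu$ for every bounded measurable $u\ge0$. Here $\xi$ and $\eta$ are finite-dimensional, the $M_j$ are constant real matrices, and the delays $d_j>0$ are arbitrary.

The transfer matrix of (3) is rational in $s$ and the $e^{-sd_j}$, so its entries lie in $\mathcal Q$. This field also contains the transfer functions of systems with distributed delays of bounded length, and more generally those of pseudorational systems [14]. It even contains functions such as $1/\cosh\sqrt s$, which come from diffusion. Our impossibility statements cover all of $\mathcal Q$.

For a real exponential polynomial $h\ne0$, let $\sigma_h(t)\in\{-1,1\}$ be the sign of $h$ immediately to the right of $t$.

**Definition 2.** A function $\sigma$ is of *periodic type* if there is $T>0$ with $\sigma(t+T)=\sigma(t)$ for all large $t$. It is of *triangular type* if
$$\sigma(t)=\operatorname{sign}\big[\sin\theta_1(t)\,\sin\theta_2(t)\,\sin(\theta_1(t)+\theta_2(t))\big] \tag{4}$$
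for almost all large $t$, where $\theta_i(t)=\omega_it+\varphi_i$ are real and $\omega_1,\omega_2$ are rationally independent. The type of $h$ is that of $\sigma_h$.

An eventually constant sign is of periodic type. The two types exclude each other, since a periodic discrete set cannot contain half progressions with incommensurable steps.

### B. Preliminary material on sparse spectra

We use the following classical facts.

- **(F1)** A nonzero entire function of exponential type has $O(R)$ zeros in $|s|\le R$, counted with multiplicity. An entire element of $\mathcal Q$ has exponential type [15].
- **(F2)** (Paley–Wiener–Schwartz) An entire function of exponential type with polynomial growth on $\mathbb R$ is the Fourier transform of a compactly supported distribution [16].
- **(F3)** (Skolem–Mahler–Lech) If a complex sequence eventually satisfies a linear recurrence with constant coefficients, then its zero set is eventually periodic [17].
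- **(F4)** (Sylvester–Gallai) If finitely many pairwise nonparallel real vectors span a space of dimension at least three, then two of them span a plane containing no third [18].

Let $\mathcal M$ be the set of complex distributions $\nu$ supported in $[0,\infty)$ such that $e^{-\beta t}\nu$ is tempered for some real $\beta$ and $\hat\nu$ extends to an element of $\mathcal Q$.

**Lemma 1.** *The set $\mathcal M$ is a vector space containing every distribution with compact support in $[0,\infty)$. It is stable under differentiation, delay and multiplication by exponential polynomials. If $\nu\in\mathcal M$ and $\hat\nu$ has no pole, then $\nu$ has compact support.*

*Proof.* Compactly supported distributions have transforms of exponential type. The field $\mathcal Q$ is stable under multiplication by $s$ and by $e^{-sd}$, under differentiation, and under translation. This gives the first two claims.

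If $\hat\nu$ is entire, it has exponential type by (F1). For large $\beta$, the function $\omega\mapsto\hat\nu(\beta+i\omega)$ is the Fourier transform of $e^{-\beta t}\nu$ and has polynomial growth. Hence (F2) applies. ∎

We identify an array $a:\mathbb Z^d\to\mathbb C$ with the formal series $\sum_ka(k)X^k$, on which Laurent polynomials act by multiplication. A *binomial* is a Laurent polynomial $X^l-c$ with $l\in\mathbb Z^d\setminus\{0\}$ and $c\neq0$. Put $K_R=\{k\in\mathbb Z^d:\|k\|_\infty\le R\}$.

**Lemma 2.** *Let $f\neq0$ be a Laurent polynomial, and let $a\ne0$ satisfy $fa=0$. Suppose that, for some $\kappa$, the support $S$ of $a$ satisfies $\#(S\cap K_R)\le\kappa R$ for all $R\ge1$. Then $f$ is divisible by a binomial.*

*Proof.* Laurent polynomials form an integral domain. Hence a nonzero array annihilated by a power of $f$ has infinite support.

*Polynomial weights.* For a polynomial $\phi$ on $\mathbb C^d$, put $a_\phi(k)=\phi(k)a(k)$. Multiplication of the coefficients by $k_i$ is the derivation $\partial_i=X_i\,\partial/\partial X_i$. If $f^jb=0$, then
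$$0=f\,\partial_i(f^jb)=j(\partial_if)f^jb+f^{j+1}\partial_ib=f^{j+1}\partial_ib .$$
By induction,
$$f^{m+1}a_\phi=0\qquad\text{whenever }\deg\phi\le m. \tag{5}$$

*The support lies on a curve.* Choose an integer $\rho\ge1$ such that $f$ is supported in $K_\rho$. Fix $m$, put $\Delta=2(m+1)\rho$, and consider the shells $\Sigma_j=K_{(j+1)\Delta}\setminus K_{j\Delta}$. By the growth assumption, infinitely many $j$ satisfy $\#(S\cap\Sigma_j)\le2\kappa\Delta$.

Take such a $j$, and let $\phi$ have degree at most $m$ and vanish on $S\cap\Sigma_j$. Then $a_\phi=a'+a''$, with $a'$ supported in $K_{j\Delta}$ and $a''$ supported outside $K_{(j+1)\Delta}$. The arrays $f^{m+1}a'$ and $f^{m+1}a''$ are supported inside and outside $K_{j\Delta+\Delta/2}$ respectively, so both vanish by (5). Since $a'$ has finite support, $a'=0$. Thus $\phi$ vanishes on $S\cap K_{j\Delta}$.

Consequently, the restrictions to $S\cap K_{j\Delta}$ of the polynomials of degree at most $m$ form a space of dimension at most $2\kappa\Delta=4\kappa\rho(m+1)$. Letting $j\to\infty$ gives the same bound on $S$. For large $m$, this dimension is a polynomial in $m$ whose degree is the dimension of the Zariski closure $\bar S\subset\mathbb C^d$ [19, Ch. 9]. As $S$ is infinite, $\dim\bar S=1$.

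*Isolation of a line.* Let $Y$ be a one-dimensional irreducible component of $\bar S$. Choose $\phi$ vanishing on the other components but not identically on $Y$. Then $b=a_\phi$ is nonzero and supported in $Y$, and $gb=0$ for a power $g$ of $f$.

Fix $k_0$ in the support of $g$. For each $k\in\operatorname{supp}b$, the coefficient of $X^{k+k_0}$ in $gb$ is zero. Hence $k+l\in\operatorname{supp}b$ for some nonzero $l\in k_0-\operatorname{supp}g$. One value of $l$ occurs for infinitely many $k$. The irreducible curves $Y$ and $Y-l$ then have infinite intersection, so they coincide. It follows that $Y$ contains a set $k+\mathbb Zl$, and therefore equals the line $k+\mathbb Cl$.

After a translation of $b$ and a change of basis of $\mathbb Z^d$, the series $b$ involves only $X_1$. Expand $g$ in the remaining variables. Each coefficient belongs to the annihilator of $b$ in $\mathbb C[X_1^{\pm1}]$. This is a proper ideal, so it is contained in $(X_1-c)$ for some $c\ne0$. The prime $X_1-c$ thus divides $g$, and hence $f$. ∎

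We now apply this lemma to the principal parts of a transfer function.

**Lemma 3.** *Let $\nu\in\mathcal M$ satisfy $g\nu=0$ for an exponential polynomial $g\ne0$. Then, outside a bounded set, the support of $\nu$ lies in finitely many progressions.*

*Proof.* Let $\gamma_1,\dots,\gamma_r$ be a basis of the additive group generated by the exponents of $g$. Then $g(t)=G(t,e^{\gamma_1t},\dots,e^{\gamma_rt})$ for a Laurent polynomial $G(X_0,\dots,X_r)$. As in Ritt's factorization [20], we separate the binomial factors. Since $X^l-c$ and $X^{-l}-1/c$ differ by a unit, unique factorization gives
$$X_0^NG=G_1G_2$$
for some $N\in\mathbb N$. Here $G_1$ is a product of binomials, $G_2$ has no binomial factor, and none of these factors contains a negative power of $X_0$. Let $g_1,g_2$ be the corresponding exponential polynomials. Then $\mu=g_1\nu\in\mathcal M$ satisfies $g_2\mu=0$.

For $\lambda\in\mathbb C$ define
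$$R_\lambda[\mu]=\operatorname*{Res}_{s=\lambda}\ \hat\mu(s)\,e^{(s-\lambda)X_0}.$$
This is zero if $\lambda$ is not a pole, and is a polynomial in $X_0$ of degree $q-1$ at a pole of order $q$. The transforms of $t\mu$ and $e^{\gamma t}\mu$ are $-\hat\mu'(s)$ and $\hat\mu(s-\gamma)$. Therefore
$$R_\lambda[t\mu]=X_0R_\lambda[\mu],\qquad R_\lambda[e^{\gamma t}\mu]=R_{\lambda-\gamma}[\mu].$$
Fix $\lambda$. These rules and $g_2\mu=0$ show that the series
$$a=\sum_{k\in\mathbb Z^r}R_{\lambda+k_1\gamma_1+\dots+k_r\gamma_r}[\mu]\;X_1^{k_1}\cdots X_r^{k_r}$$
satisfies $G_2a=0$.

The number of nonzero coefficients of $a$ in $K_R\subset\mathbb Z^{r+1}$ is at most the number of poles of $\hat\mu$, with multiplicity, in $|s|\le|\lambda|+R\sum_i|\gamma_i|$. This is $O(R)$ by (F1), so Lemma 2 forces $a=0$. Since $\lambda$ was arbitrary, $\hat\mu$ has no pole. By Lemma 1, $g_1\nu$ has compact support.

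Every large point of $\operatorname{supp}\nu$ is therefore a zero of a factor $t^me^{\gamma t}-c$ of $g_1$, where $(m,\gamma)\neq(0,0)$ and $c\ne0$. Taking moduli shows that such a factor can have arbitrarily large real zeros only if $m=0$ and $\gamma\in i\mathbb R$. Its real zeros then form a progression. ∎

### C. Preliminary material on two-valued step functions

**Lemma 4.** *Let $P_j=t_j+\tau_j\mathbb Z$, $j=1,\dots,J$, be progressions, any two of which share at most one point. Let $\varepsilon_j\in\{-1,1\}$ and $\kappa\in\mathbb R$. If*
$$\sigma(t)=\kappa+2\sum_{j=1}^J\varepsilon_j\Big\lfloor\frac{t-t_j}{\tau_j}\Big\rfloor \tag{6}$$
*belongs to $\{-1,1\}$ for all large $t$, then $\sigma$ is of periodic or triangular type.*

*Proof.* Let the entries of $\omega\in\mathbb R^r$ be a basis of the additive group generated by the $1/\tau_j$. Write $1/\tau_j=k_j^\top\omega$, where the vectors $k_j\in\mathbb Z^r$ span $\mathbb R^r$. Then $\sigma(t)=\Phi(t\omega)$, with
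$$\Phi(x)=\kappa+2\sum_j\varepsilon_j\lfloor k_j^\top x-t_j/\tau_j\rfloor .$$
Boundedness of $\sigma$ for large $t$ gives $\sum_j\varepsilon_j/\tau_j=0$, hence $\sum_j\varepsilon_jk_j=0$. Thus $\Phi$ is $\mathbb Z^r$-periodic. This settles the case $r=1$, so assume $r\ge2$.

The conditions $k_j^\top x-t_j/\tau_j\in\mathbb Z$ define a locally finite arrangement of hyperplanes, all transversal to $\mathbb R\omega$. No hyperplane belongs to two indices. Otherwise its integer translates would too, and two of the $P_j$ would share infinitely many points.

The function $\Phi$ is constant on each open cell. By Kronecker's theorem, every half-line $\{t\omega:t>t_0\}$ is dense modulo $\mathbb Z^r$. Hence $\Phi=\pm1$ on every cell, and it changes sign across every facet. We obtain the following property.

> (∗) The intersection of two nonparallel hyperplanes of the arrangement is contained in a third.

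Indeed, otherwise some point would lie on exactly those two hyperplanes. Near it, $\Phi$ would be a constant plus two independent jumps of size $2$, and would take three values on open cells.

*The case $r\ge3$.* Choose a point on three hyperplanes with independent normals. Apply (F4) to the normals of all hyperplanes through that point. This gives two hyperplanes that violate (∗), so this case cannot occur.

*The case $r=2$.* The cells are bounded convex polygons. Let $N_0,N_1,N_2$ count the vertices, edges and cells modulo $\mathbb Z^2$. Property (∗) gives $2N_1\ge6N_0$, and clearly $2N_1\ge3N_2$. Euler's formula on the torus, $N_0-N_1+N_2=0$, forces equality in both. Thus every vertex lies on exactly three lines and every cell is a triangle.

Let $(V_k)_{k\in\mathbb Z}$ be the consecutive vertices on a line $\ell$. On a fixed side of $\ell$, let $U_k$ be the apex of the cell with base $V_kV_{k+1}$. Exactly three cells meet $V_{k+1}$ on this side, so the middle one is $U_kV_{k+1}U_{k+1}$. The edges from $U_k$ to $U_{k-1},V_k,V_{k+1},U_{k+1}$ are then four consecutive edges among six, so the first and last are opposite. The segments $U_kU_{k+1}$ therefore fill a line of the arrangement. This line does not meet $\ell$, so it is parallel to $\ell$.

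We have shown that the third line through any vertex of a cell is parallel to the opposite side of that cell. Hence any two cells sharing an edge form a parallelogram, and one cell determines the whole arrangement. In suitable affine coordinates $(\theta_1,\theta_2)$, its lines are
$$\theta_1\in\pi\mathbb Z,\qquad\theta_2\in\pi\mathbb Z,\qquad\theta_1+\theta_2\in\pi\mathbb Z .$$
Since $\Phi$ changes sign across every edge, it equals $\pm\operatorname{sign}[\sin\theta_1\sin\theta_2\sin(\theta_1+\theta_2)]$ on the cells. Negating both coordinates removes a minus sign. Restriction to $x=t\omega$ gives (4).

Finally, if the two slopes were rationally dependent, $\sigma$ would be periodic. All the $\tau_j$ would then be commensurable, contrary to $r=2$. ∎

## III. OPEN-LOOP REALIZATION OF THE TIGHTEST ESTIMATOR

### A. The realizability criterion

**Theorem 1.** *Let $A$ be Hurwitz. The following statements are equivalent.*

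*(a) The operator $\mathcal T$ has a delay realization.*

*(b) Every entry of $W$ is a quotient of entire functions of exponential type.*

*(c) Every nonzero entry of $e^{At}B$ is of periodic or triangular type.*

*When they hold, each entry of $\mathcal T$ has an exponentially stable realization with $n$ integrators and finitely many input delays. Its feedback loops use at most one delay value in the periodic case, and three in the triangular case.*

*Proof.* Realizations of the entries can be connected in parallel, so we consider one entry $h(t)=c^\top e^{At}b\ne0$. Put $\sigma=\sigma_h$, and let $Z\subset(0,\infty)$ be the set of zeros of $h$ of odd multiplicity. At each $z\in Z$ the function $\sigma$ jumps by $2\sigma(z)$. Hence
$$|h(t)|\mathbf 1_{t\ge0}=\sigma(0)h(t)\mathbf 1_{t\ge0}+2\sum_{z\in Z}\sigma(z)h(t)\mathbf 1_{t\ge z}. \tag{7}$$

*Proof of (a) ⇒ (b).* For bounded inputs, the solutions of (3) grow at most exponentially. Take Laplace transforms and apply Cramer's rule.

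*Proof of (b) ⇒ (c).* We may assume that $Z$ is infinite. Let $\chi$ be the characteristic polynomial of $A$. Since $\chi(D)h=0$, each zero $z$ of $h$ has multiplicity $m(z)\le n-1$. We have
$$D^j(h\mathbf 1_{t\ge z})=h^{(j)}\mathbf 1_{t\ge z}+\sum_{l<j}h^{(l)}(z)\,\delta_z^{(j-1-l)}.$$
Apply $\chi(D)$ to (7) and discard the part supported at $0$. By (b) and Lemma 1, the result is a distribution $\nu\in\mathcal M$, and it has the form
$$\nu=\sum_{z\in Z}\Big[\,2\sigma(z)\,h^{(m(z))}(z)\,\delta_z^{(n-1-m(z))}+\text{lower derivatives of }\delta_z\Big]. \tag{8}$$

*Step 1: location of the sign changes.* The support of $\nu$ is exactly $Z$, and $h^n\nu=0$. By Lemma 3, the large points of $Z$ lie on finitely many progressions.

Along a progression, each of $h,h',\dots,h^{(n-1)}$ satisfies a linear recurrence. By (F3), the order of vanishing of $h$ along it is eventually periodic. Split the progressions until this order is eventually constant on each, and keep those on which it is odd. Split again so that commensurable steps become equal, and remove repetitions.

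We obtain progressions $P_j=t_j+\tau_j\mathbb Z$, any two sharing at most one point. For large times, $Z$ is their disjoint union, and the zeros on $P_j$ have a constant multiplicity $m_j$.

*Step 2: direction of the sign changes.* Fix $j$, and choose the representative $t_j$ so large that the preceding description holds on $[t_j,\infty)$. Put
$$z_k=t_j+k\tau_j,\qquad q=n-1-m_j,\qquad\psi_l(t)=e^{2\pi i(t-t_l)/\tau_l}-1,\qquad\Psi=\prod_{l\ne j}\psi_l^{\,n}.$$
Multiplication by $\Psi$ annihilates the terms of (8) on the other progressions. Multiplication by $\psi_j^q$ annihilates the lower derivatives at $z_k$, and sends $\delta_{z_k}^{(q)}$ to $q!\,(-2\pi i/\tau_j)^q\delta_{z_k}$. Up to a nonzero constant factor and a compactly supported term, $\psi_j^q\Psi\nu$ therefore equals
$$\mu=\sum_{k\ge0}\sigma(z_k)\beta_k\,\delta_{z_k},\qquad\beta_k=h^{(m_j)}(z_k)\Psi(z_k)\ne0 .$$
In particular, $\mu\in\mathcal M$.

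The meromorphic function $e^{st_j}\hat\mu(s)$ has period $2\pi i/\tau_j$. Each class of poles modulo this period contributes asymptotically $\tau_jR/\pi$ points to the disk $|s|\le R$. By (F1), there are only finitely many classes. Let $Q(\zeta)=\prod_\lambda(1-e^{\lambda\tau_j}\zeta)$, where $\lambda$ runs over representatives of the classes, repeated according to pole order.

Then $Q(e^{-s\tau_j})\hat\mu(s)$ is entire. It is the transform of a finite combination of delayed copies of $\mu$, which has compact support by Lemma 1. This means that $\sigma(z_k)\beta_k$ eventually satisfies a linear recurrence.

The sequence $\beta_k$ also satisfies a linear recurrence, because it samples an exponential polynomial. Hence $(\sigma(z_k)-1)\beta_k$ eventually satisfies one. As $\beta_k\neq0$, (F3) shows that $\sigma(z_k)$ is eventually periodic in $k$.

*Step 3: classification.* After one more splitting, $\sigma$ eventually takes a constant value $\varepsilon_j$ on each $P_j$. For large $t$, it then has the same jumps as the right side of (6). It therefore has the form (6), and Lemma 4 gives (c).

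*Proof of (c) ⇒ (a).* We claim that $Z$ is the disjoint union of a finite set $Z_0$ and finitely many half progressions $t_j+\tau_j\mathbb N$, on each of which $\sigma$ has a constant value $\varepsilon_j$. In the periodic case this holds with all $\tau_j=T$. In the triangular case, the right side of (4) equals, away from its zeros,
$$1-2\Big(\Big\lfloor\frac{\theta_1+\theta_2}{\pi}\Big\rfloor-\Big\lfloor\frac{\theta_1}{\pi}\Big\rfloor-\Big\lfloor\frac{\theta_2}{\pi}\Big\rfloor\Big). \tag{9}$$
This is because the bracket is $0$ or $1$ and $\operatorname{sign}\sin\theta=(-1)^{\lfloor\theta/\pi\rfloor}$. The claim follows, with the pairwise incommensurable steps $\pi/|\omega_1|$, $\pi/|\omega_2|$ and $\pi/|\omega_1+\omega_2|$.

Now consider the system
$$\begin{aligned}\eta_j(t)&=e^{A\tau_j}\eta_j(t-\tau_j)+e^{At_j}b\,u(t-t_j),\\ \dot\xi(t)&=A\xi(t)+\sigma(0)b\,u(t)+2\sum_{z\in Z_0}\sigma(z)e^{Az}b\,u(t-z)+2\sum_j\varepsilon_j\eta_j(t),\\ p(t)&=c^\top\xi(t).\end{aligned} \tag{10}$$
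Substituting the first line into the second puts it in the form (3). Iterating the first line gives $\eta_j(t)=\sum_{z\in t_j+\tau_j\mathbb N}e^{Az}b\,u(t-z)$. A forcing term $e^{Az}b\,u(t-z)$ contributes
$$c^\top e^{A(t-z)}e^{Az}b\,\mathbf 1_{t\ge z}=h(t)\mathbf 1_{t\ge z}$$
to the impulse response. By (7), the impulse response of (10) is $|h|$. The cascade is exponentially stable because $A$ is Hurwitz and each $e^{A\tau_j}$ has spectral radius less than one. ∎

**Remark 1.** A realization (3) without delays exists if and only if no entry of $e^{At}B$ changes sign on $(0,\infty)$. Indeed, its impulse response must be analytic there. Conversely, without sign changes, $|h|=\pm h$.

### B. On the systems that meet the criterion

Theorem 1 gives a simple necessary test. Suppose that $h=\sum c_{m,\lambda}t^me^{\lambda t}$ is of periodic or triangular type and changes sign infinitely often on $(0,\infty)$. Then it vanishes on a half progression $t_0+\tau\mathbb N$. The sequences $k\mapsto(t_0+k\tau)^m\zeta^k$ are linearly independent for distinct pairs $(m,\zeta)$ with $\zeta\ne0$. Hence
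$$\sum_{\lambda\in\Lambda}c_{m,\lambda}e^{\lambda t_0}=0\quad\text{for every }m\text{ and every class }\Lambda\text{ of exponents modulo }2\pi i/\tau. \tag{11}$$
In particular, no class is a singleton. Moreover, for each $m$ and $\alpha$, the sum of the terms of $h$ with power $t^m$ and $\operatorname{Re}\lambda=\alpha$ vanishes at $t_0$.

**Proposition 1.** *Let $n\ge3$. For Lebesgue almost every $(A,B)$ with $A$ Hurwitz, $\mathcal T$ has a delay realization if and only if the rightmost eigenvalue of $A$ is real.*

*Proof.* Outside a null set, the following properties hold:

- The eigenvalues are simple, and only conjugate ones share a real part.
- The imaginary parts of different conjugate pairs are incommensurable.
- Every eigenvalue occurs in every entry of $e^{At}B$.

For the first two, note that the eigenvalue map is a submersion on the full-measure set of matrices with simple spectrum. The third is generic controllability and observability.

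If the rightmost eigenvalue is real, every entry has eventually constant sign. Otherwise every entry changes sign infinitely often. If a realization existed in that case, (11) would force each class to be a conjugate pair, with $2\operatorname{Im}\lambda\in(2\pi/\tau)\mathbb Z$. There would then be no real eigenvalue and at most one pair, contradicting $n\ge3$. ∎

We can also identify the matrices for which neither $B$ nor the choice of coordinates matters.

**Proposition 2.** *For Hurwitz $A$, the following statements are equivalent.*

*(d) A delay realization exists for every $B$ and in every basis of the state space.*

*(e) The nonreal eigenvalues of $A$, if any, are semisimple, have pairwise commensurable imaginary parts, and all have the least real part in the spectrum.*

*In particular, (d) always holds for $n\le2$.*

*Proof.* As $B$ and the basis vary, the entries range over all functions $c^\top e^{At}b$. These are all the real solutions of $\chi_0(D)h=0$, where $\chi_0$ is the minimal polynomial of $A$.

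Assume (e), and let $\alpha$ be the least real part. Then $e^{-\alpha t}h=g_0+g_1$, where $g_0$ is periodic and $g_1$ is a real combination of terms $t^me^{\beta t}$ with $\beta\ge0$ and $(m,\beta)\ne(0,0)$. Either $g_1=0$ or $|g_1(t)|\to\infty$. In both cases a nonzero $h$ is of periodic type.

If (e) fails, there is an eigenvalue $\alpha+i\omega$, with $\omega>0$, to which one of three cases applies. In each case the stated $h$ changes sign infinitely often and violates (11).

1. *The eigenvalue is not semisimple.* Take $h=e^{\alpha t}(t\sin\omega t+\cos\omega t)$. Condition (11) would give a common zero of $\sin\omega t$ and $\cos\omega t$.
2. *There is an eigenvalue $\beta+i\omega'$ with $\beta<\alpha$.* Take $h=e^{\alpha t}\sin\omega t+e^{\beta t}\cos(\omega't+\varphi)$. For $\varphi$ outside a countable set, the two terms have no common zero.
3. *There is an eigenvalue $\alpha+i\omega'$ with $\omega'/\omega$ irrational.* Take $h=e^{\alpha t}(2\sin\omega t+\sin\omega't)$. By (11), the four exponents form either one class, or two pairs within which the coefficients have equal moduli. Either way conjugate exponents are congruent, so $\omega$ and $\omega'$ would be commensurable. ∎

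**Proposition 3.** *An entry of $e^{At}B$ can be of triangular type only if $n\ge6$. For $n=6$, there is a Hurwitz single-input system all of whose entries are of triangular type.*

*Proof.* Let $h$ be of triangular type and let $\lambda_0$ be one of its exponents. Let $E$ be the set of $(k_1,k_2)\in\mathbb Z^2$ such that $\lambda_0+2i(k_1\omega_1+k_2\omega_2)$ is an exponent. Then $\#E\le n$.

Apply (11) to the three progressions in (9). Every line through a point of $E$ in one of the directions $(1,0)$, $(0,1)$, $(1,1)$ contains a second point of $E$. The convex hull of $E$ is thus a polygon with two edges in each of these directions, and so $n\ge6$.

For the second claim, take
$$h_0(t)=e^{-t}\big[\sin t+\sin\sqrt2\,t-\sin(1+\sqrt2)t\big]=4e^{-t}\sin\tfrac t2\,\sin\tfrac{\sqrt2\,t}{2}\,\sin\tfrac{(1+\sqrt2)t}{2}. \tag{12}$$
Its translates are of triangular type and span a six-dimensional space invariant under $D$. Let $H$ be a column of six independent translates. Then $\dot H=AH$ for a matrix $A$ whose eigenvalues have real part $-1$, and $H(t)=e^{At}B$ with $B=H(0)$. ∎

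### C. Exactness of the sliding-window estimator

For a horizon $T>0$, the estimator of [1, Prop. 2] sets $\tilde p_x=p_x$ on $[0,T)$ and
$$\tilde p_x(t)=|e^{AT}|\,\tilde p_x(t-T)+\int_{t-T}^t|e^{A(t-\tau)}B|\,p_w(\tau)\,d\tau,\qquad t\ge T. \tag{13}$$
It satisfies $\tilde p_x\ge p_x$. Its transfer matrix has entries in $\mathcal Q$, so no horizon makes it exact when (c) fails. For some matrices, however, a particular finite horizon is exact.

**Proposition 4.** *Fix a Hurwitz $A$ and $T>0$. The equality $\tilde p_x=p_x$ holds for all radii, all $B$ and all bases if and only if $e^{AT}$ is a multiple of the identity.*

*Proof.* Suppose that $e^{AT}$ is scalar. Then $|e^{At}M|=|e^{AT}|\,|e^{A(t-T)}M|$ for $M=I$ and for $M=B$. Splitting the integral in (2) at $t-T$ shows that $p_x$ satisfies (13).

Conversely, the kernel of (13) on $[T,2T)$ is $|e^{AT}|\,|e^{A(t-T)}B|$. Exactness and continuity give $|e^{AT}||B|=|e^{AT}B|$. If $e^{AT}$ is not scalar, there is $c$ with $c^\top$ and $c^\top e^{AT}$ independent. Take $c^\top x$ and $c^\top(e^{AT}-I)x$ as the first two coordinates. The first row of $e^{AT}$ becomes $(1,1,0,\dots,0)$, and $B=(1,-1,0,\dots,0)^\top$ violates the equality. ∎

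## IV. CLOSED-LOOP REALIZATION

We now allow $A$ to be unstable. For a gain $L$ such that $A_L=A-LC$ is Hurwitz, the state satisfies
$$\dot x=A_Lx+Bw-Lv+Ly.$$
As in [1, Sec. IV], the *tightest estimator associated with $L$* is obtained by applying (2) to this equation. The signal $y$ is known, and $w,v$ range freely in their intervals. The radius $p_x^L$ is given by (2) with $(A,B,p_w)$ replaced by $(A_L,G,p_s)$, where $G=[\,B\ \ {-L}\,]$ and $p_s=[\,p_w^\top\ \ p_v^\top\,]^\top$.

The results of Section III apply to $(A_L,G)$, and the spectrum is now a design choice. In particular, Proposition 4 gives the following design method.

**Proposition 5.** *Let $(A,C)$ be observable and let $T,\alpha>0$. Choose a real gain $L$ that gives $A_L$ the eigenvalues*
$$\lambda_k=-\alpha+\frac{i\pi(n+1-2k)}{T},\qquad k=1,\dots,n.$$
*Then the tightest radius associated with $L$ satisfies, for $t\ge T$,*
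$$p_x^L(t)=e^{-\alpha T}p_x^L(t-T)+\int_{t-T}^t|e^{A_L(t-\tau)}G|\,p_s(\tau)\,d\tau .$$

*Proof.* The set of $\lambda_k$ is closed under conjugation, so $L$ exists by pole placement. The $\lambda_k$ are distinct and satisfy $e^{\lambda_kT}=(-1)^{n+1}e^{-\alpha T}$. Hence $e^{A_LT}=(-1)^{n+1}e^{-\alpha T}I$, and Proposition 4 applies. ∎

**Remark 2.** This design removes all loss due to the window, for any prescribed horizon and decay rate. It need not minimize the interval width over all gains.

## V. EXAMPLES

*Two states.* The numerical example of [1] has
$$A=\begin{bmatrix}-3&1.5\\-2&-2\end{bmatrix},$$
with eigenvalues $(-5\pm i\sqrt{11})/2$. The simulations there show that (13) is close to the tightest estimator for $T=1$. By Proposition 4, the two are equal for $T=2\pi/\sqrt{11}\approx1.89$.

*Three states.* Consider a damped oscillator driven through a first-order lag:
$$A=\begin{bmatrix}-1&1&0\\-1&-1&1\\0&0&-2\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix}.$$
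The first entry of $e^{At}B$ is $\tfrac12e^{-t}(\sin t-\cos t)+\tfrac12e^{-2t}$. It changes sign infinitely often, and the exponent $-2$ is alone in its class for every $\tau$. By (11) and Theorem 1, no LTI system with transfer functions in $\mathcal Q$ realizes $\mathcal T$.

*Four states.* The sign changes of $e^{-t}\sin t\,\sin\sqrt2\,t$ lie on two progressions. This function is not of periodic type, and by Proposition 3 it is not of triangular type. Thus having all sign changes on progressions does not suffice for a delay realization.

*Six states.* The function $h_0$ in (12) has an aperiodic sign. Nevertheless, by (9), the system (10) realizes $|h_0|$ exactly, with $\sigma(0)=1$, $Z_0=\emptyset$, $t_j=\tau_j$ and
$$(\tau_1,\tau_2,\tau_3)=\Big(2\pi,\ \sqrt2\,\pi,\ \frac{2\pi}{1+\sqrt2}\Big),\qquad(\varepsilon_1,\varepsilon_2,\varepsilon_3)=(1,1,-1).$$

## VI. CONCLUSION

We have characterized the stable continuous-time LTI plants for which the convolution defining the tightest interval radius has an exact LTI delay realization. Each nonzero entry of the impulse response must have a sign of periodic or triangular type, and an explicit stable realization then exists. For almost every stable plant with at least three states and a dominant complex pair, the criterion fails, so LTI estimators with bounded delays must give up some tightness. For observable plants, a suitable gain makes the sliding-window estimator exact for that gain. Nonlinear and time-varying realizations lie outside the scope of these results.
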